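# How close can a truncated Cramér–von Mises statistic be to the Shapiro–Wilk law?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalemkerian's test of normality integrates the squared standardised empirical process against $1/\varphi$ over $[-a_n,a_n]$, where $a_n=\Phi^{-1}(1-1/n)$. Once centred, this statistic has the Shapiro–Wilk limit law. We ask how fast that law can be approached when the weight is free. We allow any centring constant and any deterministic nonnegative weight, depending on $n$ and supported in $|x|\le a_n-a_n^{-1/4}$. The least Kolmogorov distance between the null distribution and the limit law is then $\exp\{-\Theta((\ln n)^{1/3})\}$. On this window, therefore, a suitable weight beats every power of $1/\ln n$, and no weight attains a power of $1/n$. The weight we construct is $1/\varphi$ on a central interval, with $O(\ln n)$ point masses outside it. Its test is asymptotically equivalent to the original one under the null hypothesis and under contiguous alternatives.

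## 1. Definitions and notation

The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. For a random variable $V$, we write $\|V\|_2$ for its $L^2$ norm and $\chi_V$ for its characteristic function. The Kolmogorov distance is $d(V,V'):=\sup_x|P(V\le x)-P(V'\le x)|$. The Chebyshev polynomial of degree $k$ is $\mathcal T_k$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$\omega^2:=\Phi(1-\Phi),\qquad u:=\ln\frac{\Phi}{1-\Phi},\qquad a_n:=\Phi^{-1}(1-1/n),\qquad a_n':=a_n-a_n^{-1/4}.$$
Then $a_n^2\sim2\ln n$, $u(x)\sim x^2/2$ as $x\to+\infty$, and
$$\omega^2(x)\le\min\{e^{-x^2/2},\varphi(x)/|x|\},\qquad \varphi(x)\le C(1+|x|)\,\omega^2(x).\tag{1}$$

For a sample $X_1,\dots,X_n$ with empirical distribution function $F_n$, mean $\overline X_n$ and variance $S_n^2$ (with divisor $n$), put
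$$b_n(x):=\sqrt n\,(F_n(x)-\Phi(x)),\qquad \widehat b_n(x):=\sqrt n\,(F_n(S_nx+\overline X_n)-\Phi(x)).$$
Unless alternatives are mentioned, the sample is iid normal. By invariance we take it to be $N(0,1)$.

Let $b$ be a $\Phi$-Brownian bridge and $U:=b/\omega$. Then $\mathbb E\,U(x)U(y)=e^{-|u(x)-u(y)|/2}$, so $U$ is a stationary Ornstein–Uhlenbeck process in the time $u$.

In $L^2(dx/\varphi)$, the covariance operator of $b$ has eigenvalues $1/j$ and eigenfunctions $\varphi h_{j-1}$ for $j\ge1$, where the $h_j$ are the orthonormal Hermite polynomials. The variables $\xi_j:=-\sqrt j\int b\,h_{j-1}\,dx$ are iid $N(0,1)$. The limit of $\widehat b_n$ is
$$\widehat b(x):=b(x)+\varphi(x)\Big(\xi_1+\frac{x\xi_2}{\sqrt2}\Big)=-\sum_{j\ge3}\frac{\xi_j}{\sqrt j}\,\varphi(x)h_{j-1}(x).\tag{2}$$

The *Shapiro–Wilk law* is the law of
$$W:=\int_{-\infty}^{+\infty}\frac{\widehat b^2-\mathbb E\widehat b^2}{\varphi}\,dx=\sum_{j\ge3}\frac{\xi_j^2-1}{j}.$$
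Centred integrals over unbounded intervals are understood as $L^2$ limits. Since the covariance operator is Hilbert–Schmidt, they can be computed by Parseval's formula in any orthonormal basis.

We have $\|W\|_2<1$. From $|\chi_W(t)|=\prod_{j\ge3}(1+4t^2/j^2)^{-1/4}$ we get
$$e^{-\pi|t|/2}\le|\chi_W(t)|\le Ce^{-|t|/3}.\tag{3}$$
In particular $W$ has a bounded density, so
$$P(|V-V'|>\varepsilon)\le\varepsilon'\quad\Longrightarrow\quad|d(V,W)-d(V',W)|\le C\varepsilon+\varepsilon'.\tag{4}$$

A *weight* is a deterministic finite nonnegative measure $\nu$ with compact support. We define
$$T_n(\nu):=\int\widehat b_n^2\,d\nu,\qquad Q(\nu):=\int\widehat b^2\,d\nu,\qquad\tau(\nu):=\int\omega^2\,d\nu\ \ge\ \mathbb EQ(\nu).$$
Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of the covariance operator of $\widehat b$ in $L^2(\nu)$. Then $Q(\nu)$ has the law of $\sum\lambda_j\zeta_j^2$, where, here and below, the $\zeta_j$ are iid $N(0,1)$. Finally, put
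$$F_\nu(s):=\sum_j\min(1,s\lambda_j)^2.$$

## 2. Introduction

Kalemkerian (2017) proposed testing normality with $T_n^*:=\int_{-a_n}^{a_n}\widehat b_n^2/\varphi\,dx$ and showed that, after centring, it converges to the Shapiro–Wilk law. In this paper we find how far the accuracy of that approximation can be improved by changing the weight. On the window $[-a_n',a_n']$, whose end points are within $o(1)$ of the original ones, the best error is $\exp\{-\Theta((\ln n)^{1/3})\}$. We prove the lower bound for all weights on this window, and we construct a weight that gives the upper bound without changing the limiting local power.

Weighted quadratic statistics were studied systematically by Anderson and Darling (1952), and Durbin (1973) treated estimated parameters. The classical Cramér–von Mises statistic approaches its limit at a polynomial rate; see Götze (1979) and Csörgő and Faraway (1996).

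The law of $W$ is of a different kind, because its eigenvalues are not summable. It was found by de Wet and Venter (1972) for a correlation statistic. Leslie, Stephens and Fotopoulos (1986) established it for the statistic of Shapiro and Wilk (1965), Verrill and Johnson (1987) for several variants, and del Barrio et al. (1999) for the Wasserstein statistic. General weights for the quantile process were treated by del Barrio, Giné and Utzet (2005). Berthet and Fort (2020) found the asymptotic mean of the Gaussian Wasserstein distance.

Convergence to this law is generally regarded as too slow for use. The Shapiro–Wilk test is calibrated by a fitted approximation (Royston, 1992), and $T_n^*$ by simulated tables. We know of no earlier work that optimises the rate over the weight or gives a lower bound valid for all weights on a window.

Our proofs borrow from two other subjects. Bernstein (1937) showed that an equal-weight quadrature of degree $m$ on an interval needs order $m^2$ nodes; see Kane (2015) and Gilboa and Peled (2017) for extensions. Lemma 3 below is a stable version of the same end point effect. The fixed point argument of Lemma 5 adapts the method of Bondarenko, Radchenko and Viazovska (2013). Lemma 6 is a probabilistic form of the inverse problem for Stieltjes strings; compare Beals, Sattinger and Szmigielski (2000). The idea of replacing a half-line by finitely many points with nearly the same spectral response appears in Druskin and Knizhnerman (1999).

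Section 3 formulates the problem and explains the exponent. Section 4 states and proves the results, and Section 5 contains the conclusions. Appendix 1 gives the Gaussian approximation, and Appendix 2 compares the new test with the original one.

## 3. Aims and approach

Suppose that normality is rejected when $T_n(\nu)-\gamma$ exceeds the upper $\alpha$ quantile of $W$. The largest difference between the true and nominal levels, over all $\alpha\in(0,1)$, is $d(T_n(\nu)-\gamma,W)$. We therefore study
$$\Delta_n(A):=\inf\big\{d(T_n(\nu)-\gamma,W):\ \gamma\in\mathbb R,\ \operatorname{supp}\nu\subset[-A,A]\big\}.$$
A positive scale factor can be absorbed in $\nu$, so rescaling is also allowed.

The following heuristic guides the proofs. An error $e^{-M}$ determines the characteristic function to high relative precision for $|t|\le cM$. This nearly fixes about $M$ power sums of the eigenvalues at the scale $1/M$. A polynomial of degree $M$ resolves the end of an interval at the relative scale $M^{-2}$, so the eigenvalues must imitate the sequence $1/j$ down to size $M^{-3}$. In the time $u$ the window has length of order $A^2$, and it can carry only order $A^2$ such eigenvalues. This suggests $M^3\asymp A^2$.

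## 4. The best rate of convergence

**Theorem 1.** *There are absolute constants $A_0,c,C>0$ such that*
$$\exp(-CA^{2/3})\le\Delta_n(A)\le\exp(-cA^{2/3})\qquad\text{whenever }A_0\le A\le a_n'.$$
*In particular, $-\ln\Delta_n(a_n')\asymp(\ln n)^{1/3}$ for large $n$.*

The upper bound is part of the next statement.

**Theorem 2.** *For every $A\ge A_0$ there is a symmetric weight $\nu_A$ equal to $dx/\varphi$ on an interval $[-\beta,\beta]$, with $\beta\asymp A^{1/3}$, plus at most $CA^2$ point masses in $\beta<|x|\le A$. The statistic $\widetilde T_n:=T_n(\nu_A)-\mathbb EQ(\nu_A)$ has the following properties.*

*(a) If $A\le a_n'$, then $d(\widetilde T_n,W)\le\exp(-cA^{2/3})$.*

*(b) If $A=A_n\to\infty$ and $A_n\le a_n'$, then*
$$\widetilde T_n-\Big(T_n^*-\int_{-a_n}^{a_n}\frac{\mathbb E\widehat b^2}{\varphi}\,dx\Big)\xrightarrow{P}0$$
*under the null hypothesis and under every contiguous sequence of alternatives.*

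The theorems are obtained from six lemmas and two propositions. The first lemma, proved in Appendix 1, reduces the problem to the Gaussian process.

**Lemma 1.** *Let $\delta_n:=\exp(-a_n^{3/4}/7)$. For large $n$, the sample and $b$ can be defined on one probability space so that every weight supported in $[-a_n',a_n']$ satisfies*
$$P\big(|T_n(\nu)-Q(\nu)|>\delta_n\tau(\nu)\big)\le\delta_n.$$

We begin the lower bound by limiting the spectra that a window can carry.

**Lemma 2.** *If $A\ge1$ and $\operatorname{supp}\nu\subset[-A,A]$, then $\tau(\nu)\le CA^2\lambda_1$ and*
$$F_\nu(s)\le CA^2+C\sqrt s\sum_{j\le A^2}\sqrt{\lambda_j}\qquad(s>0).$$

*Proof.* Let $\widehat U:=\widehat b/\omega$. Its variance $1-\varphi^2(1+x^2/2)/\omega^2$ is continuous and tends to $1$ at infinity. It is positive by (2), since $h_2$ and $h_3$ have no common zero. Hence $\kappa:=\frac14\inf_x\|\widehat U(x)\|_2^2$ lies in $(0,1)$. Moreover, $\widehat U(x)$ is the projection of $U(x)$ on the closed span of $\xi_3,\xi_4,\dots$, so
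$$\|\widehat U(x)-\widehat U(y)\|_2^2\le|u(x)-u(y)|.$$

Cover $[-A,A]$ by $L\le CA^2$ consecutive half-open cells of $u$-length $\kappa$. Label them $E_1,\dots,E_L$ so that $\tau_i:=\int_{E_i}\omega^2d\nu$ is nonincreasing. The functions $e_i:=\omega1_{E_i}/\sqrt{\tau_i}$, for $\tau_i>0$, are orthonormal in $L^2(\nu)$. The variable $\langle\widehat b,e_1\rangle/\sqrt{\tau_1}$ is an average of $\widehat U$ over $E_1$, so its norm is at least $2\sqrt\kappa-\sqrt\kappa$. Thus $\lambda_1\ge\kappa\tau_1$, which proves the first assertion.

Colour the cells alternately along the line. Fix a colour, and condition on the values of $U$ at $u$-distance $\kappa/2$ outside the ends of each cell of that colour. By the Markov property, the restrictions of $U$ to these cells become independent. Within a cell, the conditional covariance is that of an Ornstein–Uhlenbeck bridge of length $2\kappa$ on its middle half, so it is pointwise at least $c$. The covariance matrix of the corresponding variables $\langle b,e_i\rangle$ is therefore at least $c\operatorname{diag}(\tau_i)$.

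Among $E_1,\dots,E_{2j+3}$, at least $j+2$ cells share a colour. If $\tau_{2j+3}>0$, the span of their $e_i$ contains a $j$-dimensional subspace orthogonal to $\varphi$ and $x\varphi$. On this subspace $\langle\widehat b,\cdot\rangle=\langle b,\cdot\rangle$. The min–max principle gives $\lambda_j\ge c\tau_{2j+3}$. Since $\lambda_j$ is nonincreasing,
$$\sum_{i\le L}\sqrt{\tau_i}\le C\sum_{j\le A^2}\sqrt{\lambda_j}.\tag{5}$$

Now let $k_i:=1+\lfloor\sqrt{s\tau_i}\rfloor$. Cut $E_i$ at its ends and at no more than $2k_i$ other points, so that each open piece has $u$-length at most $1/k_i$ and $\omega^2\nu$-mass at most $\tau_i/k_i$. Condition on $b$ at all the cut points. The conditional covariance operator is block diagonal. On a piece of $E_i$ the conditional variance of $U$ is at most $1/k_i$, so the corresponding block has trace at most $\tau_i/k_i^2\le1/s$.

The covariance operator of $b$ is this operator plus one whose rank is at most the number of cut points. It also dominates the covariance operator of $\widehat b$. Hence
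$$\#\{j:\lambda_j>1/s\}\le CL+C\sqrt s\sum_i\sqrt{\tau_i}.$$
Insert this and (5) in $F_\nu(s)=\int_0^12t\,\#\{j:s\lambda_j>t\}\,dt$. ∎

The next lemma shows that a small error forces many eigenvalues.

**Lemma 3.** *If $M$ is large enough and $d(Q(\nu)-\gamma,W)\le e^{-M}$, then $\sum\lambda_j^2\le C$ and*
$$F_\nu(s)\asymp s\qquad\text{for }M\le s\le10^{-4}M^3.$$

*Proof.* Write $Q=Q(\nu)$. Integrating by parts on $[-e^{M/3},e^{M/3}]$ and using Chebyshev's inequality for $W$ outside this interval, we get
$$|\chi_{Q-\gamma}(t)-\chi_W(t)|\le C(1+|t|)e^{-2M/3}.$$
By (3), $|\chi_{Q-\gamma}(t)/\chi_W(t)-1|\le e^{-M/2}$ for $|t|\le M/10$. In particular $1+4\sum\lambda_j^2\le|\chi_Q(1)|^{-4}\le C$.

Let $g(w):=\ln(1+w)-w$, so that $|g(w)|\le|w|^2/2$ when $\operatorname{Re}w\ge0$. On this half-plane define
$$G(w):=\sum_jg(w\lambda_j)-\sum_{j\ge3}g(w/j)+(\mathbb EQ-\gamma)w.$$
We have $G(0)=0$ and $e^{-G(-2it)/2}=\chi_{Q-\gamma}(t)/\chi_W(t)$. By continuity, $|G|\le4e^{-M/2}$ on the segment $[-iM/5,iM/5]$. Evaluating at $w=i$ gives $|\mathbb EQ-\gamma|\le C$. Hence $|G(w)|/|1+w|^2\le C$ throughout the half-plane.

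The segment has harmonic measure at least $1/2$ from every point of the half-disc $|w|\le M/5$, $\operatorname{Re}w>0$. The two-constants theorem, applied to $G(w)/(1+w)^2$, gives $|G|\le CM^2e^{-M/4}$ on that half-disc.

Put $\rho:=M/10$ and $v(\lambda):=\rho\lambda/(1+\rho\lambda)$. Cauchy's inequalities for $z\mapsto G(\rho(1-z))$ on the unit disc yield
$$\Big|\sum_jv(\lambda_j)^p-\sum_{j\ge3}v(1/j)^p\Big|\le CpM^2e^{-M/4}\qquad(p\ge2).\tag{6}$$

For $v=\sin^2\theta$ with $0\le\theta\le\pi/2$, define
$$\Psi_k(v):=\frac1k\sum_{r=1}^k\sin^4(r\theta)=\frac1{4k}\sum_{r=1}^k\big(1-\mathcal T_r(1-2v)\big)^2.$$
This polynomial has degree $2k$ and is divisible by $v^2$. The absolute values of the coefficients of $\mathcal T_r(1-2v)$ sum to $\mathcal T_r(3)\le6^r$, so those of $\Psi_k$ sum to at most $36^k$. Since $(\ln36)/20<1/4$, (6) gives
$$\Big|\sum_j\Psi_k(v(\lambda_j))-\sum_{j\ge3}\Psi_k(v(1/j))\Big|\le1\qquad(1\le k\le M/20).$$

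Next, $\Psi_k(\sin^2\theta)\asymp\min(1,k\theta)^4$. The upper bound is clear. For $k\theta\le\pi/2$ the lower bound follows from $\sin r\theta\ge2r\theta/\pi$. For $k\theta>\pi/2$ we have $\sum_{r\le k}\cos2r\theta\le1/(2\sin\theta)\le k/2$. The average of $\sin^2r\theta$ is then at least $1/4$, so $\Psi_k\ge1/16$.

When $v=v(\lambda)$ we have $\theta=\arctan\sqrt{\rho\lambda}$. Therefore $\Psi_k(v(\lambda))\asymp\min(1,k^2\rho\lambda)^2$. Since $\sum_{j\ge3}\min(1,s/j)^2\asymp s$ for $s\ge1$, we obtain $F_\nu(k^2\rho)\asymp k^2\rho$ for $1\le k\le M/20$. The monotonicity of $F_\nu$ completes the proof. ∎

**Proposition 1.** *There is an absolute constant $K_1$ such that, for large $A$, every weight supported in $[-A,A]$ and every $\gamma$ satisfy*
$$d(Q(\nu)-\gamma,W)>\exp(-K_1A^{2/3}).$$

*Proof.* Suppose not, and apply Lemma 3 with $M=K_1A^{2/3}$. Take $K_1$ so large that $s_*:=10^{-4}M^3\ge A^2$, and then $A$ so large that $M\le A$. The constants below do not depend on $K_1$.

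Let $C_1\ge1$ be such that $F_\nu(s)\le C_1s$ on $[M,s_*]$. If $2C_1M\le j\le A^2$, the choice $s=j/(2C_1)$ gives $F_\nu(s)<j$, and hence $\lambda_j<2C_1/j$. For smaller $j$ we use $\lambda_j\le C$. Thus $\sum_{j\le A^2}\sqrt{\lambda_j}\le CA$.

Lemmas 2 and 3 now give $cs_*\le CA^2+CA\sqrt{s_*}$, so $s_*\le CA^2$. Since $s_*=10^{-4}K_1^3A^2$, this is false for large $K_1$. ∎

We turn to the construction. Given a list $D=(y_j,\sigma_j)$ of nodes $y_j>0$ and masses $\sigma_j\ge0$, with $\sum y_j^{-2}$ and $\sum\sigma_j$ finite, define
$$V(D):=\sum_j\Big[\Big(\frac{\zeta_j}{\sqrt{y_j}}+\sqrt{\sigma_j}\,\eta\Big)^2-\frac1{y_j}-\sigma_j\Big],$$
where $\eta$ is $N(0,1)$ and independent of the $\zeta_j$. We first write one tail of the weight $1/\varphi$ in this form.

**Lemma 4.** *Let $\beta\ge2$ and $\eta=U(\beta)$. Then*
$$\int_\beta^\infty\frac{b^2-\omega^2}{\varphi}\,dx=V(D_0)$$
*for a list $D_0=(z_j,\sigma_j)$ with $z_j\ge\beta^2/4$ and $\sum\sigma_j\le\beta^{-2}$. For $y<y'$, the counting function $\mathcal N(y):=\#\{j:z_j\le y\}$ satisfies*
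$$\begin{aligned}\mathcal N(y')-\mathcal N(y)&\le\tfrac12(y'-y)+C,\\ \mathcal N(y')-\mathcal N(y)&\ge\tfrac14(y'-y)-C\qquad\text{if }y\ge\beta^2.\end{aligned}\tag{7}$$

*Proof.* For $x>\beta$ write $b=b^\circ+\eta\psi$, where $\psi(x):=\Phi(\beta)(1-\Phi(x))/\omega(\beta)$ and $b^\circ$ is independent of $\eta$. Since $1-\Phi(x)\le\varphi(x)/\beta$, we have $\int_\beta^\infty\psi^2/\varphi\le\beta^{-2}$.

The covariance of $b^\circ$ is the Green function of $f\mapsto-\varphi(f'/\varphi)'$ in $L^2((\beta,\infty),dx/\varphi)$, with a Dirichlet condition at $\beta$. Conjugation by $\sqrt\varphi$ turns this operator into
$$-\frac{d^2}{dx^2}+\frac{x^2}4+\frac12.$$
Its eigenvalues $z_j$ are therefore at least $\beta^2/4$. Choose the signs of the eigenfunctions so that the coefficients $\sqrt{\sigma_j}$ of $\psi$ are nonnegative. Parseval's formula gives the representation and the bound on $\sum\sigma_j$.

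Conditioning on $b(\pm\beta)$ subtracts a positive operator of rank two from the covariance operator on the whole line. What remains is the direct sum of three Dirichlet Green operators. If $\mathcal N_0$ counts the Dirichlet eigenvalues on $[-\beta,\beta]$, interlacing gives
$$0\le\lfloor y\rfloor-2\mathcal N(y)-\mathcal N_0(y)\le2\qquad(y>0).$$
This proves the first inequality in (7).

For $y\ge\beta^2$, the function $q_y(x):=y-\frac12-\frac{x^2}4$ lies in $[y/2,y]$ on $[-\beta,\beta]$. The Prüfer angle of $f''+q_yf=0$ satisfies $\vartheta'=\sqrt{q_y}+(q_y'/4q_y)\sin2\vartheta$. The total variation of $\ln q_y$ is at most $2\ln2$, so
$$\mathcal N_0(y)=\frac1\pi\int_{-\beta}^\beta\sqrt{q_y}\,dx+O(1).$$
The derivative of the main term in $y$ is at most $\sqrt2/\pi<1/2$. This gives the second inequality. ∎

The next lemma replaces infinitely many nodes by $O(m^3)$ nodes that do not cluster. It allows any $m$ of the original nodes to be set aside first.

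**Lemma 5.** *There is an absolute integer $K\ge24$ with the following property. Let $m\ge2$ and $\beta^2=Km$, let $z_j$ be as in Lemma 4, and let $J$ be any set of at most $m$ indices. Then there are finitely many points $y_j\in[\beta^2/4,Cm^3]$, at most $C$ in any unit interval counting multiplicity, such that*
$$\sum_jy_j^{-p}=\sum_{j\notin J}z_j^{-p}\qquad(2\le p\le m).\tag{8}$$

*Proof.* **Step 1. Cells.** Put $H:=500m$, $R:=\beta^2H^2$, and
$$I_k:=\big(R/(k+1)^2,\ R/k^2\big]\qquad(1\le k<H).$$
These intervals lie above $\beta^2$. Their lengths decrease with $k$, and $|I_k|\asymp R/k^3\ge cKH/k$. By (7), if $K$ is large, each $I_k$ has length at least $1$ and contains at least $|I_k|/5$ of the $z_j$.

Call $k\in\{2,\dots,H-2\}$ *bad* if more than $|I_k|/10$ of these points have their index in $J$, and *good* otherwise. Then $\sum_{k\text{ bad}}|I_k|\le10m$. For large $K$ this implies
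$$\sum_{k\text{ bad}}H/k\le m/4.$$

**Step 2. A polynomial inequality.** Let $\mathcal P$ be the space of real even polynomials of degree at most $2m-4$, with norm $\|q\|:=\max_{[0,1/H]}|q|$. Put $\Sigma_k:=[(k-1)/H,(k+2)/H]$. We claim that for each nonzero $q\in\mathcal P$ there is a good $k$ with
$$\min_{\Sigma_k}|q|\ge\|q\|/4.\tag{9}$$

For bad $k$ let $l_k:=\lceil H/k\rceil$ and $\alpha_k:=(H/k)\sin(\pi/(4l_k))\le1$. Define
$$r(s):=(1-s^2)^m\prod_{k\text{ bad}}\mathcal T_{2l_k}(\alpha_ks).$$
This even polynomial has degree at most $3m$ and vanishes at $k/H$ for every bad $k$. Also $|r|\le1=|r(0)|$ on $[-1,1]$. By Bernstein's inequality, $|r|\ge1/2$ on $[0,1/H]$.

Thus $p:=qr$ has degree at most $5m$, and $\mu:=\max_{[-1,1]}|p|\ge\|q\|/2$. The trigonometric polynomial $p(\cos\theta)$ has a zero of order at least $2m$ at $0$. Bernstein's inequality and Taylor's formula give
$$|p(\cos\theta)|\le\mu\frac{(5m\theta)^{2m}}{(2m)!}\le\mu\Big(\frac{5e\theta}2\Big)^{2m}.$$
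So the maximum is attained at some $s_*\in[0,\cos(1/7)]\subset[0,0.99]$.

On $[0,0.995]$, Bernstein's inequality gives $|p'|\le51m\mu$. Hence $|p|\ge\mu/2$ on $[s_*,s_*+4/H]$. This interval contains $\Sigma_k$ for $k=\lfloor Hs_*\rfloor+2\le H-2$. That index is good, because $p(k/H)\ne0$. Since $|q|\ge|p|$, (9) follows.

**Step 3. Moving the nodes.** Let $Z:=K'R$, where $K'$ is a large absolute integer. For good $k$ define the continuous function
$$t_k(q):=\min\Big(1,\min_{\Sigma_k}q^+\Big)-\min\Big(1,\min_{\Sigma_k}q^-\Big).$$
For $j\notin J$ with $z_j\le Z$, put $y_j(q):=z_j-t_k(q)|I_{k+1}|$ if $z_j\in I_k$ with $k$ good, and $y_j(q):=z_j$ otherwise.

A point of $I_k$ stays in $I_{k-1}\cup I_k\cup I_{k+1}$, and for $z$ in this union $\beta/\sqrt z\in\Sigma_k$. Each cell is translated rigidly, and a unit interval meets at most four translated cells. By (7), it contains at most $C$ of the $y_j(q)$. All these points lie in $[\beta^2/4,Z]$, and $Z\le Cm^3$.

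For $q,\tilde q\in\mathcal P$ define
$$f_{\tilde q}(y):=\int_y^\infty\tilde q(\beta/\sqrt z)\,\frac{dz}{z^3},\qquad\Lambda_q(\tilde q):=\sum_{j\notin J,\ z_j\le Z}f_{\tilde q}(y_j(q))-\sum_{j\notin J}f_{\tilde q}(z_j).$$
The functions $f_{\tilde q}$ form the span of $y^{-2},\dots,y^{-m}$. It therefore suffices to find $q$ for which the linear functional $\Lambda_q$ is zero.

Let $\|q\|=4$. By the definition of $t_k$, every difference $f_q(y_j(q))-f_q(z_j)$ is nonnegative. For the index $k$ in (9) we have $|t_k(q)|=1$, and the points of $I_k$ contribute at least
$$\frac{|I_k|}{10}\,|I_{k+1}|\,\frac{(k-1)^6}{R^3}\ge\frac cR.$$
The omitted points contribute at most $\sum_{z_j>Z}2z_j^{-2}\le C/(K'R)$ in absolute value. So for large $K'$ we have $\Lambda_q(q)>0$ whenever $\|q\|=4$.

Identify $\Lambda_q$ with an element of $\mathcal P$ through an inner product. If it never vanished, $q\mapsto-4\Lambda_q/\|\Lambda_q\|$ would map the ball $\|q\|\le4$ continuously into its boundary. Brouwer's theorem would give a fixed point, at which $\|q\|=4$ and $\Lambda_q(q)<0$. This is a contradiction. ∎

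Any finite list with distinct nodes and positive masses comes from a weight. The following lemma also gives the exact position of its outermost point.

**Lemma 6.** *Let $D=(y_j,\sigma_j)_{j\le N}$ have distinct nodes and positive masses, and put $\Pi_j:=\prod_{k\ne j}(1-y_j/y_k)$. There is a weight $\nu_+$ carried by points $\beta<x_1<\dots<x_N$ such that*
$$\Big(U(\beta),\int(b^2-\omega^2)\,d\nu_+\Big)\ \text{ has the law of }\ (\eta,V(D)).$$
*Moreover, $\tau(\nu_+)=\sum(y_j^{-1}+\sigma_j)$ and*
$$e^{u(x_N)-u(\beta)}=1+\sum_j\frac1{\sigma_jy_j\Pi_j^2}.\tag{10}$$

*Proof.* Let $\Gamma_j:=\zeta_j/\sqrt{y_j}+\sqrt{\sigma_j}\eta$, $Y:=\operatorname{diag}(y_j)$ and $v_j:=y_j\sqrt{\sigma_j}$. The density of $(\eta,\Gamma)$ is proportional to
$$\exp\Big\{-\tfrac12\Big(1+\sum y_j\sigma_j\Big)\eta^2+\eta\langle v,\Gamma\rangle-\tfrac12\langle Y\Gamma,\Gamma\rangle\Big\}.$$
Apply the Gram–Schmidt process to $v,Yv,\dots,Y^{N-1}v$. It gives an orthonormal basis $o_1,\dots,o_N$ in which $Y$ is tridiagonal with nonzero off-diagonal entries.

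Put $G_k:=\langle o_k,\Gamma\rangle$. The precision matrix of $(\eta,G_1,\dots,G_N)$ is tridiagonal and irreducible. This vector is therefore a Gaussian Markov chain whose consecutive correlations differ from $0$ and $\pm1$. After changes of sign they are positive. The standardised chain then has the law of $(U(\beta),U(x_1),\dots,U(x_N))$ for unique points $\beta<x_1<\dots<x_N$.

Give $x_k$ the mass $\|G_k\|_2^2/\omega^2(x_k)$. Since $\sum G_k^2=\sum\Gamma_j^2$, this proves the assertions about the law and about $\tau(\nu_+)$.

For $0\le i\le N-2$ we have $\sum_jy_j^i/\prod_{k\ne j}(y_j-y_k)=0$. It follows that $o_N$ is proportional to $(1/(\sqrt{\sigma_j}\,\Pi_j))_j$. Lagrange interpolation of the constant $1$, evaluated at $0$, gives $\sum1/\Pi_j=1$. Hence $G_N$ is proportional to
$$\eta+\sum_j\frac{\zeta_j}{\sqrt{\sigma_jy_j}\,\Pi_j}.$$
Its squared correlation with $\eta$ equals $e^{-(u(x_N)-u(\beta))}$, which is (10). ∎

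**Proposition 2.** *For large $m$ and $\beta^2=Km$, there is a symmetric weight $\nu$ equal to $dx/\varphi$ on $[-\beta,\beta]$ plus at most $Cm^3$ point masses in $\beta<|x|\le Cm^{3/2}$. It satisfies $\tau(\nu)\le Cm^3$, and $\overline Q:=Q(\nu)-\mathbb EQ(\nu)$ satisfies*
$$d(\overline Q,W)\le Ce^{-m/4},\qquad\|\overline Q-W\|_2\le Cm^{-1/2}.$$

*Proof.* **Step 1. A finite list.** We use the theorem of Richter (1957): given a finite positive measure and $m$ integrable functions, some positive measure with at most $m$ atoms in the same space has the same integrals. Applied to the list $D_0$ of Lemma 4, it gives a set $J$ with $|J|\le m$ and masses $\sigma_j'\ge0$ such that
$$\sum_{j\in J}\sigma_j'z_j^{-p}=\sum_j\sigma_jz_j^{-p}\qquad(0\le p\le m-1).$$
Let $D_1$ consist of the pairs $(z_j,\sigma_j')$ for $j\in J$, together with the nodes of Lemma 5, each with mass zero. It has $N\le Cm^3$ entries.

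For any list, and for $w=2it$ with $|w|<\min y_j$, Gaussian integration gives
$$2\ln\mathbb E\big(e^{itV(D)}\mid\eta\big)=(\eta^2-1)w\sum_j\sigma_j+\sum_{p\ge2}w^p\Big(\frac1p\sum_jy_j^{-p}+\eta^2\sum_j\sigma_jy_j^{1-p}\Big).$$
By (8), the series for $D_0$ and $D_1$ agree through the term $w^m$. Both lists have nodes at least $6m$, and both satisfy $\sum y_j^{-2}+\sum\sigma_j\le C/m$. The two logarithms have nonpositive real parts. Summing the remaining geometric series therefore gives
$$\big|\mathbb E(e^{itV(D_0)}\mid\eta)-\mathbb E(e^{itV(D_1)}\mid\eta)\big|\le C|t|(1+\eta^2)3^{-m}\qquad(|t|\le m).\tag{11}$$

Sort the nodes of $D_1$ increasingly, multiply the $k$th by $\exp(ke^{-m})$, and add $e^{-m}$ to every mass. Call the result $D_2$. With the same variables $\eta$ and $\zeta_j$,
$$\|V(D_1)-V(D_2)\|_2\le Cm^3e^{-m/2}.\tag{12}$$

**Step 2. The support.** Write $D_2=(y_j,\sigma_j)$ and fix $j$. Every factor of $\Pi_j$ has absolute value at least $e^{-m}/2$. We use this bound for the at most $m+C$ factors in which $y_k$ comes from $J$ or $|y_k-y_j|<1$.

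The remaining nodes lie below an integer $Z_1\le Cm^3$. They were moved by less than $1$, so for each integer $i\ge1$ at most $C$ of them satisfy $i\le|y_k-y_j|<i+1$. Each such node gives a factor of absolute value at least $\min(1,i/Z_1)$. Therefore
$$|\Pi_j|\ge(e^{-m}/2)^{m+C}\big(Z_1!/Z_1^{Z_1}\big)^C\ge e^{-Cm^3}.$$

Also $\sigma_jy_j\ge e^{-m}$. By Lemma 6, $D_2$ is realised by a weight $\nu_+$ with $\tau(\nu_+)\le Cm^3$ and $u(x_N)\le Cm^3$, that is, $x_N\le Cm^{3/2}$. Let $\nu_-$ be its reflection, and set
$$\nu:=\nu_-+1_{[-\beta,\beta]}\frac{dx}\varphi+\nu_+.$$
Then $\tau(\nu)\le Cm^3$.

**Step 3. The estimated parameters.** Define $\widetilde b$ by the first expression in (2), with the integrals defining $\xi_1,\xi_2$ restricted to $[-\beta,\beta]$. By (1), this changes $\xi_1$ and $\xi_2$ by at most $Ce^{-\beta^2/4}$ in $L^2$. The variable
$$B:=\int_{-\beta}^\beta\frac{\widetilde b^2-\mathbb E\widetilde b^2}{\varphi}\,dx$$
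depends only on the restriction of $b$ to $[-\beta,\beta]$.

Centred jointly Gaussian variables satisfy $\|G^2-G'^2\|_2\le C\|G-G'\|_2\|G+G'\|_2$. Together with (1), this gives
$$\|\widehat b^2-\widetilde b^2\|_2\le C\beta e^{-\beta^2/4}\varphi\qquad(|x|\le\beta),$$
$$\|\widehat b^2-b^2\|_2\le C|x|\varphi\,\omega\le C\beta^2e^{-\beta^2/4}\omega^2\qquad(|x|>\beta).$$

Let $V_\pm$ be the integrals of $b^2-\omega^2$ against $dx/\varphi$ on the two tails, and let $V_\pm'$ be its integrals against $\nu_\pm$. On the tails, integrate the bound $C|x|\varphi\omega$ against $dx/\varphi$ and the last bound against $\nu_\pm$. Since $\beta^2\ge24m$, we obtain
$$\|W-(B+V_++V_-)\|_2\le e^{-m},\qquad\|\overline Q-(B+V_+'+V_-')\|_2\le e^{-m}.\tag{13}$$
For every list,
$$\|V(D)\|_2^2=2\sum y_j^{-2}+4\sum\sigma_j/y_j+2\Big(\sum\sigma_j\Big)^2.$$
This is at most $C/m$ for $D_0$ and $D_2$. So (13) gives $\|\overline Q-W\|_2\le Cm^{-1/2}$.

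**Step 4. The distance.** Condition on $b$ in $[-\beta,\beta]$. Then $B$ is fixed and the two tails are independent. The conditional laws of $V_\pm$ and $V_\pm'$ are those of $V(D_0)$ and $V(D_2)$ given $\eta=U(\pm\beta)$. Hence (11)–(13) imply
$$|\chi_{\overline Q}(t)-\chi_W(t)|\le|t|e^{-m/3}\qquad(|t|\le m).$$

The function $-\ln|\chi_{\overline Q}(t)|=\frac14\sum\ln(1+4t^2\lambda_j^2)$ is convex in $\ln t$. By (3) and the last display, it is at most $2$ at $t=1$ and at least $m/4$ at $t=m$. Its slope in $\ln t$ beyond $t=m$ is thus at least $1$. Therefore $|\chi_{\overline Q}(t)|\le e^{-m/4}m/t$ for $t\ge m$. Fourier inversion now gives
$$d(\overline Q,W)\le\frac1\pi\int_0^\infty\frac{|\chi_{\overline Q}(t)-\chi_W(t)|}t\,dt\le Ce^{-m/4}.\qquad∎$$

*Proof of Theorem 2.* Let $\nu_A$ be the weight of Proposition 2 with $m=\lfloor c_0A^{2/3}\rfloor$, where $c_0$ is small enough for the support to lie in $[-A,A]$. Lemma 1 and (4) give
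$$d(\widetilde T_n,W)\le Ce^{-m/4}+CA^2\delta_n.$$
Since $\delta_n\le\exp(-A^{3/4}/7)$, this proves (a). Part (b) is proved in Appendix 2. ∎

*Proof of Theorem 1.* Only the lower bound remains. Let $\nu$ be supported in $[-A,A]$, and write $\tau=\tau(\nu)$ and $\varepsilon=d(T_n(\nu)-\gamma,W)$. We may assume $\varepsilon\le1/100$.

Since $P(|W|\le2)\ge3/4$, Lemma 1 gives
$$P\big(|Q(\nu)-\gamma|\le2+\delta_n\tau\big)\ge1/2.$$
In law, $Q(\nu)$ is $\lambda_1\zeta_1^2$ plus an independent variable. It therefore falls in an interval of length $l$ with probability at most $\sqrt{l/\lambda_1}$. Hence $\lambda_1\le C(1+\delta_n\tau)$, and Lemma 2 gives $\tau\le CA^2(1+\delta_n\tau)$. For large $A_0$ the product $A^2\delta_n$ is small, so $\tau\le CA^2$.

Proposition 1, Lemma 1 and (4) now yield
$$\varepsilon\ge e^{-K_1A^{2/3}}-CA^2e^{-A^{3/4}/7}\ge\tfrac12e^{-K_1A^{2/3}}.\qquad∎$$

## 5. Conclusions

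Changing the tails of the weight $1/\varphi$ makes the Shapiro–Wilk approximation accurate beyond every power of $1/\ln n$, with no change in limiting local power. On $[-a_n',a_n']$, no nonnegative weight improves the exponent $(\ln n)^{1/3}$ by more than a constant factor. In particular, the polynomial rate of the classical Cramér–von Mises statistic cannot be reached there.

Point masses are only a convenience. Replacing them by narrow bumps changes $Q(\nu)$ and $\tau(\nu)$ arbitrarily little, so Theorem 1 also holds if the weights are required to have densities.

The lower bound concerns the worst error over all significance levels. It is not proved for weights that charge $|x|>a_n'$, where the number of exceedances becomes too small for our Gaussian approximation. The construction uses a fixed point theorem and large constants, and we make no claim about moderate sample sizes.

## Appendix 1. Proof of Lemma 1

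Write $\ell=\ln n$. By Komlós, Major and Tusnády (1975), there is a coupling with
$$P\big(\sqrt n\sup|b_n-b|>C\ell+y\big)\le Ce^{-cy}\qquad(y>0).$$
Outside an event of probability $C/n$, the following bounds all hold:
$$\sup|b_n-b|\le\frac{C\ell}{\sqrt n},\qquad|\xi_1|+|\xi_2|\le C\sqrt\ell,\qquad\int_{|x|>4\sqrt\ell}|x|(|b_n|+|b|)\,dx\le\frac1n,$$
$$|b(x)-b(y)|^2\le C\ell\big(|\Phi(x)-\Phi(y)|+1/n\big)\quad\text{for all }x,y.$$
The third follows from (1) and Markov's inequality. The fourth follows from a union bound on the grid $\Phi=k/n$ and the Brownian maximal inequality between grid points.

We have $\sqrt n\,\overline X_n=-\int b_n\,dx$ and $\sqrt n(S_n^2-1)=-2\int xb_n\,dx-\sqrt n\,\overline X_n^2$. Put $x_n:=S_nx+\overline X_n$. When the four bounds hold, uniformly in $|x|\le a_n$,
$$\sqrt n(x_n-x)=\xi_1+x\xi_2/\sqrt2+O(\ell^3/\sqrt n)=O(\ell).\tag{14}$$
By (1), this implies $|\Phi(x_n)-\Phi(x)|\le C\ell^2\omega^2(x)/\sqrt n$. Apply Taylor's formula in the identity
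$$\widehat b_n(x)=b_n(x_n)+\sqrt n\,(\Phi(x_n)-\Phi(x)),\tag{15}$$
which is also the starting point of Kalemkerian (2017). We obtain
$$|\widehat b_n(x)-\widehat b(x)|\le C\ell^3\big(n^{-1/2}+n^{-1/4}\omega(x)\big)\qquad(|x|\le a_n).$$

Since $\varphi(x)/(1-\Phi(x))\ge x$,
$$n(1-\Phi(a_n'))\ge\exp\{a_n'(a_n-a_n')\}\ge\exp(a_n^{3/4}-1).$$
Thus $|\widehat b_n-\widehat b|\le\varepsilon_n\omega$ on $[-a_n',a_n']$ for large $n$, where $\varepsilon_n:=\exp(-a_n^{3/4}/3)$. Consequently,
$$\big|\sqrt{T_n(\nu)}-\sqrt{Q(\nu)}\big|\le\varepsilon_n\sqrt{\tau(\nu)}.$$
By Markov's inequality, $Q(\nu)\le\tau(\nu)/\varepsilon_n$ except with probability $\varepsilon_n$. Hence $|T_n(\nu)-Q(\nu)|\le3\sqrt{\varepsilon_n}\,\tau(\nu)$ except with probability $\varepsilon_n+C/n$. Both $3\sqrt{\varepsilon_n}$ and $\varepsilon_n+C/n$ are eventually smaller than $\delta_n$. ∎

## Appendix 2. Comparison with the original test

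We prove Theorem 2(b), using the coupling of Appendix 1. Lemma 1 and Proposition 2 give $\widetilde T_n-W\xrightarrow{P}0$. The weight $dx/\varphi$ on $[-a_n',a_n']$ has $\tau\le Ca_n$, so Lemma 1 also gives
$$\int_{-a_n'}^{a_n'}\frac{\widehat b_n^2-\mathbb E\widehat b^2}\varphi\,dx-W\xrightarrow{P}0.$$

It remains to treat $a_n'\le|x|\le a_n$. By (1), the integral of $\mathbb E\widehat b^2/\varphi$ over this set is $O(1/a_n)$. When (14) holds, $S_n\to1$ and $\varphi(x_n)/\varphi(x)\to1$ uniformly. Then (15) and a change of variable give
$$\int_{a_n'\le|x|\le a_n}\frac{\widehat b_n^2}\varphi\,dx\le C\int_{a_n-2\le|y|\le a_n+1}\frac{b_n^2}\varphi\,dy+C\ell^2(1-\Phi(a_n')).$$
The first term has mean $O(1/a_n)$, and the second tends to zero. This proves (b) under the null hypothesis. Contiguity transfers it to the alternatives. ∎

Since $W$ has a continuous law, the two tests calibrated by a fixed quantile of $W$ reach the same decision with probability tending to one. This holds under the null hypothesis and under contiguous alternatives.
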